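# Gumbel limits and asymptotic independence of Gaussian maxima, with application to subsampling with large blocks

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a confidence band based on a supremum $R_n$ that has a limit law only after a diverging constant is subtracted. We determine the admissible block sizes $b$ for subsampling when $a_n(R_n-a_n)$ has the standard Gumbel limit, $a_n\to\infty$, and the estimators admit a Gaussian approximation with unit variances. The usual condition $b/n\to0$ is then not sufficient: subsampling is consistent if and only if $a_n^2b/n\to0$. After a finite population correction it is not necessary either, and consecutive blocks of length $n/2$ give a consistent estimate. The main technical result concerns Gaussian processes with unit variances and arbitrary covariance. For these, the Gumbel limit above by itself makes the maxima of two imperfectly correlated copies asymptotically independent. An example shows that a general limit law is not enough. We apply the results to the standardized empirical process of independent uniform data, and to spectral density estimates with a common bandwidth under moment and mixing conditions.

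*AMS classification:* 60G15; 60G70; 62G09; 62M15

*Keywords:* Confidence band; Gaussian correlation inequality; Gumbel law; Noise sensitivity; Spectral density; Subsampling

## 1. Introduction

Suppose that $X_1,\dots,X_n$ are observed from a stationary time series and that $\hat\theta_n$ estimates an unknown function $\theta$. Subsampling recomputes the estimator on the $n-b+1$ blocks of $b$ consecutive observations. Politis et al. (1999) proved it consistent for strongly mixing data when $\tau_n(\hat\theta_n-\theta)$ has a separable weak limit, $b\to\infty$, $b/n\to0$ and $\tau_b/\tau_n\to0$. Their Remark 5.3 turns to bands for the spectral density, where only $\tau_n\|\hat\theta_n-\theta\|-c_n$ converges, for suitable constants $c_n$. It indicates that the argument extends to this case, and states no further condition on $b$.

We ask which block sizes are then admissible. We treat the standard situation, in which the limit is Gumbel with the classical norming and the estimator is approximately Gaussian with constant variance. The triangle inequality used by Politis et al. requires $b=o(n/c_n^2)$. The exact condition turns out to be $b=o(n/c_n)$. Beyond it, coverage can tend to zero although all their conditions on $b$ hold.

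This defect is removed by the factor $(1-b/n)^{-1/2}$, and then even $b/n\to0$ can be dropped. That is contrary to what is known for roots with a weak limit. If $b$ is proportional to $n$, the subsampling distribution of a mean has a random limit (Lahiri, 2001), and inference must be recalibrated (Shao and Politis, 2013). The difference is that two blocks sharing 99% of their observations now have asymptotically independent suprema.

Section 2 shows that this independence follows from the Gumbel limit itself, with no assumption on the correlations. Section 3 derives the results on subsampling and shows that the form of the limit law matters. Section 4 treats the standardized empirical process, where the threshold is $b=o(n/\log\log n)$. Section 5 treats the spectral density.

## 2. The basic theorem on Gaussian maxima

Call a centered Gaussian process $G$ *standardized* if it has a countable index set, bounded paths and unit variances. Continuous processes on an interval are included by restriction to the rationals. Write $\|G\|=\sup_j|G(j)|$. For $|\rho|\le1$, let
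$$G^\rho=\rho G+(1-\rho^2)^{1/2}\tilde G,$$
where $\tilde G$ is an independent copy of $G$. Given $a_n\to\infty$, put
$$T_n(z)=a_n(z-a_n),\qquad \Lambda(x)=\exp(-e^{-x}).$$
The standard normal density and upper tail are denoted by $\varphi$ and $\bar\Phi$.

We use the monotone form of the Gaussian correlation inequality, proved by Royen (2014); see also Latała and Matlak (2017).

**(R)** *Divide the coordinates of a centered Gaussian vector $Y$ into two groups, and multiply all covariances between the groups by $t\in[0,1]$. For $z>0$, the probability $\mathrm{pr}\{\max_j|Y_j|\le z\}$ is nondecreasing in $t$.*

For independent coordinates, the next theorem is due to Sibuya (1960) when $\rho$ is fixed, and to Hüsler and Reiss (1989) in general. Extensions to dependent coordinates, such as Hashorva and Weng (2013), assume that correlations decay. We make no such assumption.

**Theorem 2.1.** *Let $G_n$ be standardized Gaussian processes and let $a_n\to\infty$. Assume*
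$$\mathrm{pr}\{T_n(\|G_n\|)\le x\}\to\Lambda(x)\quad\text{for all }x.\tag{2.1}$$
*If $a_n^2(1-|\rho_n|)\to\infty$, then for all $x$ and $y$,*
$$\mathrm{pr}\{T_n(\|G_n\|)\le x,\ T_n(\|G_n^{\rho_n}\|)\le y\}\to\Lambda(x)\Lambda(y).$$

**Remark 2.1.** By Hüsler and Reiss (1989), the condition on $\rho_n$ cannot be weakened, even for independent coordinates. Example 3.1 shows that $\Lambda$ cannot be replaced by a general continuous law.

**Remark 2.2.** Chatterjee (2014) and Ding et al. (2015) relate small fluctuations of a Gaussian maximum to instability of its *location* and to the existence of many peaks. Theorem 2.1 concerns its *value*. Small fluctuations do not suffice for this, since they are of order $1/a_n$ in Example 3.1 too.

**Remark 2.3.** The proof constructs a partition of the index set on which exceedances behave like a Poisson process. It borrows a monotonicity property from Ylvisaker (1968), the use of a small stationary perturbation from Biskup and Louidor (2016), and random hyperplanes as in Goemans and Williamson (1995).

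**Proof of Theorem 2.1.** We may take the index sets finite, by choosing subsets on which the maximum is within $1/(na_n)$ of the supremum with probability at least $1-1/n$. We drop the subscript $n$. Then $\|G\|=\max_{u\in S}\langle u,g\rangle$, where $g$ is a standard normal vector and $S=-S$ is a finite set of unit vectors. Put
$$H(u)=a(\langle u,g\rangle-a),\qquad H_A=\max_{u\in A}H(u)\quad(A=-A\subset S),$$
with $H_\emptyset=-\infty$. Let $u_A$ be the almost surely unique maximizer. We begin with three observations.

First, $\max_{u\in A}\langle u,g\rangle$ has density $\varphi(z)W(z)$, where
$$W(z)=\sum_{u\in A}\mathrm{pr}\big\{\langle u'-\langle u',u\rangle u,\,g\rangle\le z(1-\langle u',u\rangle)\text{ for all }u'\in A\big\}.$$
Since $W$ is nondecreasing, so is the ratio of the tail of this maximum to $\bar\Phi(z)$. Hence, for fixed $x<y$ and uniformly in $A$,
$$\mathrm{pr}\{H_A>x\}\le(e^{y-x}+o(1))\,\mathrm{pr}\{H_A>y\}.\tag{2.2}$$

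Second, let $v$ be a unit vector. As $g$ moves along a line parallel to $v$, the function $H_S$ is convex with slope $a\langle u_S,v\rangle$. The part of the line on which $|H_S|\le D$ and $|\langle u_S,v\rangle|\ge\varepsilon$ therefore has length at most $4D/(\varepsilon a)$. Since $H_S$ is tight,
$$\langle u_S,v\rangle\to0\quad\text{in probability, uniformly in }v.\tag{2.3}$$

Third, fix $\sigma>0$, and let $\xi$ be an independent copy of $g$. Put $r=(1-\sigma^2/a^2)^{1/2}$ and $g'=rg+(\sigma/a)\xi$. Let $H'$ be defined from $g'$ as $H$ is from $g$. Then
$$H'(u)=rH(u)-d+\sigma\langle u,\xi\rangle,\qquad d=a^2(1-r)\to\sigma^2/2.$$
Evaluating at the old maximizer gives
$$U_A:=rH_A-d+\sigma Z_A\le H'_A.\tag{2.4}$$
Here $Z_A=\langle u_A,\xi\rangle$ is standard normal and independent of $g$, and $H_A'$ has the law of $H_A$.

*Step 1. A random hyperplane rarely separates high points.* Let $E_y$ be the event that some $u\in S$ satisfies
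$$H(u)>y\quad\text{and}\quad\langle u,\xi\rangle>0>\langle u_S,\xi\rangle.$$
We claim that
$$\lim_{y\to\infty}\limsup_{n\to\infty}e^y\,\mathrm{pr}(E_y)=0.\tag{2.5}$$
On $E_y$ we have $H'_S>ry-d$, and either $U_S\le ry-d$ or $H_S>y+\sigma|Z_S|$. By (2.4),
$$\mathrm{pr}(E_y)\le\mathrm{pr}\{H_S>ry-d\}-\mathrm{pr}\{U_S>ry-d\}+\mathrm{pr}\{H_S>y+\sigma|Z_S|\}.$$
Let $Y\sim\Lambda$ and $Z\sim N(0,1)$ be independent. As $n\to\infty$, the right side tends to
$$\mathrm{pr}\{Y>y-\sigma^2/2\}-\mathrm{pr}\{Y+\sigma Z>y\}+\mathrm{pr}\{Y>y+\sigma|Z|\}.$$
Multiply by $e^y$ and let $y\to\infty$. Since $1-\Lambda(t)\le e^{-t}$, dominated convergence gives the limit
$$e^{\sigma^2/2}-Ee^{\sigma Z}+Ee^{-\sigma|Z|}=Ee^{-\sigma|Z|}.$$
The event $E_y$ does not depend on $\sigma$, so letting $\sigma\to\infty$ proves (2.5).

*Step 2. The partition.* We show that $S$ has nonrandom partitions into symmetric cells $A_l$ such that $p_l(x)=\mathrm{pr}\{H_{A_l}>x\}$ satisfies
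$$\max_lp_l(x)\to0,\qquad\sum_lp_l(x)\to e^{-x}\qquad\text{for all }x.\tag{2.6}$$

Fix $L$, and take further independent copies $\xi_0,\dots,\xi_L$ of $g$. Classify $u\in S$ by the signs of $\langle u,\xi_0\rangle\langle u,\xi_k\rangle$, $1\le k\le L$. This gives $m=2^L$ symmetric cells, some possibly empty. For now, compute $p_l(x)$ and
$$q_l=\mathrm{pr}\{H_S>y,\ u_S\in A_l\}$$
conditionally on the $\xi_k$.

The cell of a fixed vector is uniformly distributed. The joint law of the cells of two vectors depends continuously on their inner product, and the cells are independent when it is zero. By (2.3), two independent copies of $u_S$ are asymptotically orthogonal. Computing the first two moments therefore gives $q_l\to(1-\Lambda(y))/m$ in $L^2$.

If $H_{A_l}>y$ and $u_S\notin A_l$, then one of the $L+1$ hyperplanes separates $u_S$ from a point with $H(u)>y$. By the symmetry of $\xi$,
$$E|p_l(y)-q_l|\le2(L+1)\,\mathrm{pr}(E_y).$$
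Apply (2.2), let $n\to\infty$, and then let $y\to\infty$ using (2.5). For each fixed $L$ and $x$, this yields
$$E\sum_l\big(p_l(x)-e^{-x}/m\big)_+\to0.$$

By a diagonal argument, we can let $L\to\infty$ slowly and fix realizations of the $\xi_k$ for which the last sum tends to zero for every rational $x$. Then $\max_lp_l(x)\to0$ and $\limsup\sum_lp_l(x)\le e^{-x}$. Repeated use of (R) gives
$$\mathrm{pr}\{H_S\le x\}\ge\prod_l(1-p_l(x)),$$
so (2.1) forces $\liminf\sum_lp_l(x)\ge e^{-x}$. Monotonicity extends (2.6) to all $x$.

*Step 3. A cell is rarely high for both copies.* Fix $x$ and $\sigma$. By (2.4),
$$\sum_l\mathrm{pr}\{H_{A_l}>x,\ H'_{A_l}>x\}\le\sum_lp_l(x)-\sum_l\mathrm{pr}\{H_{A_l}\le x,\ U_{A_l}>x\}.\tag{2.7}$$
By (2.6), the sum of the laws of the $H_{A_l}$ converges on bounded intervals to $e^{-t}\,dt$. The lower limit of the last sum in (2.7) is thus at least
$$\int_{-\infty}^x\mathrm{pr}\{t-\sigma^2/2+\sigma Z>x\}\,e^{-t}\,dt
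=e^{-x}E\big(e^{\sigma Z-\sigma^2/2}-1\big)_+
=e^{-x}\{1-2\bar\Phi(\sigma/2)\}.$$
So the left side of (2.7) has upper limit at most $2e^{-x}\bar\Phi(\sigma/2)$. We now let $\sigma=\sigma_n\to\infty$ so slowly that this left side tends to zero and $r\ge|\rho_n|$. The latter is possible because $a^2(1-\rho_n^2)\to\infty$.

*Step 4. Counting the high cells.* Let $N$ be the number of cells with $\max(H_{A_l},H'_{A_l})>x$. Fix $t\in[0,1/2]$. Assign the cells independently to three groups, with probabilities $t$, $t$ and $1-2t$, and call the unions $A$, $B$ and $C$. Given the assignment, (R) yields
$$\prod_{A_l\subset A\cup B}(1-p_l(x))
\le\mathrm{pr}\{H_A\le x,\ H'_B\le x\}
\le\mathrm{pr}\{H_{A\cup B}\le x\}
\le\frac{\mathrm{pr}\{H_S\le x\}}{\prod_{A_l\subset C}(1-p_l(x))}.$$
By (2.1), (2.6) and Chebyshev's inequality, both ends tend in probability to $\exp(-2te^{-x})$.

Now condition on $(g,g')$ instead. By Step 3, with probability tending to one no cell exceeds $x$ for both copies. In that case the event $\{H_A\le x,\ H'_B\le x\}$ has conditional probability $(1-t)^N$. Hence
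$$E(1-t)^N\to\exp(-2te^{-x}),\qquad0\le t\le1/2.$$
Generating functions are analytic and bounded by one in the unit disc, so Vitali's theorem extends this convergence to $t=1$. That is,
$$\mathrm{pr}\{H_S\le x,\ H'_S\le x\}\to\Lambda(x)^2.$$

The sign of $\rho_n$ does not affect the joint law of the two norms, so assume $0\le\rho_n\le r$. By (R), the probability for $\rho_n$ lies between those for $0$ and $r$. This proves the theorem when $x=y$. Finally, the bilinear form $\mathrm{cov}[F_1(G),F_2(G^{\rho_n})]$ is nonnegative definite, by its Hermite expansion. The case $x\ne y$ follows from the Cauchy–Schwarz inequality. $\square$

## 3. A general theorem on the block size

Let $\hat\theta_{n,i}$ be the estimator computed from the block $I_i=\{i,\dots,i+b-1\}$. Any tuning constant, such as a bandwidth, is kept at its full-sample value. Let $\|\cdot\|_n$ be a seminorm, which may depend on $n$ and on the data. With $\beta=b/n$, define
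$$R_n=n^{1/2}\|\hat\theta_n-\theta\|_n,\qquad
R_{n,i}=b^{1/2}\|\hat\theta_{n,i}-\hat\theta_n\|_n,\qquad
\tilde R_{n,i}=\frac{R_{n,i}}{(1-\beta)^{1/2}}.$$
Let $\hat J_{n,b}$ and $\tilde J_{n,b}$ be the empirical distribution functions of the $R_{n,i}$ and the $\tilde R_{n,i}$. Either is called *consistent* if its uniform distance from the distribution function of $R_n$ tends to zero in probability. Its *band* is the set of $\theta$ for which $R_n$ is at most its $1-\alpha$ quantile, where $0<\alpha<1$.

**Assumption A.** For some $a_n\to\infty$, $T_n(R_n)$ converges in distribution to $\Lambda$.

The centering constant is thus $c_n=a_n^2$. Neither band requires knowledge of it.

To motivate the second assumption, suppose that $\hat\theta_n-\theta$ is the average of centered variables $V_t$. Then
$$\tilde R_{n,i}=\Big\|\sum_{t=1}^n v_{it}V_t\Big\|_n,\qquad
v_{it}=\frac{1\{t\in I_i\}-\beta}{\{n\beta(1-\beta)\}^{1/2}}.\tag{3.1}$$
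With $b_*=\min(b,n-b)$, these weights satisfy
$$v_{it}^2\le1/b_*,\qquad
\sum_tv_{it}v_{jt}=\rho_{ij}:=1-\frac{\min(|i-j|,b)}{b(1-\beta)}.\tag{3.2}$$

**Assumption B.** There are standardized Gaussian processes $G_n$ such that, for every smooth compactly supported $h$ on $\mathbb R^2$,
$$Eh\big(T_n(R),T_n(R')\big)-Eh\big(T_n(\|G_n\|),T_n(\|G_n^\rho\|)\big)\to0.\tag{3.3}$$
This is required for $(R,R',\rho)=(R_n,R_n,1)$ and, uniformly in $i$ and $j$, for $(R,R',\rho)=(\tilde R_{n,i},\tilde R_{n,j},\rho_{ij})$.

**Theorem 3.1.** *Let Assumptions A and B hold, and let $n-b\to\infty$.*

*(i) $\tilde J_{n,b}$ is consistent, and the coverage of its band tends to $1-\alpha$.*

*(ii) $\hat J_{n,b}$ is consistent if and only if $a_n^2b/n\to0$. If $a_n^2b/(2n)\to\gamma\in[0,\infty]$, the coverage of its band tends to $(1-\alpha)^{\exp\gamma}$, which is read as $0$ when $\gamma=\infty$.*

**Remark 3.1.** The correction factor is classical. For independent data it permits $b$ proportional to $n$ if *all* subsets of size $b$ are used (Wu, 1990). There, two typical subsets give nearly uncorrelated centered statistics. For consecutive blocks with $b$ proportional to $n$, the $\rho_{ij}$ are not small.

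**Proof.** Fix $\varepsilon\in(0,1)$ and note that $b(1-\beta)=\beta(n-b)$. If $\rho_{ij}>1-\varepsilon$, then $|i-j|<\varepsilon(n-b)$. If $\rho_{ij}<-1+\varepsilon$, then both $b$ and $|i-j|$ exceed $(2-\varepsilon)b(1-\beta)$. The first of these inequalities gives $(2-\varepsilon)\beta>1-\varepsilon$, and the second then gives $|i-j|>(1-\varepsilon)(n-b)$. Since $|i-j|\le n-b$, the proportion of pairs with $|\rho_{ij}|>1-\varepsilon$ is at most $4\varepsilon+o(1)$.

Assumptions A and B imply (2.1). By (3.3), $\mathrm{pr}\{T_n(\tilde R_{n,i})\le x\}\to\Lambda(x)$ uniformly in $i$. By (3.3) and Theorem 2.1,
$$\mathrm{pr}\{T_n(\tilde R_{n,i})\le x,\ T_n(\tilde R_{n,j})\le x\}\to\Lambda(x)^2$$
uniformly over pairs with $|\rho_{ij}|\le1-\varepsilon$. So $\tilde J_{n,b}(a_n+x/a_n)$ has mean tending to $\Lambda(x)$ and variance tending to zero. The convergence is uniform in $x$, because the functions are monotone and $\Lambda$ is continuous. The $1-\alpha$ quantile $\tilde q$ therefore satisfies $T_n(\tilde q)\to x_\alpha:=\Lambda^{-1}(1-\alpha)$ in probability. This proves (i).

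The quantile of $\hat J_{n,b}$ is $\hat q=(1-\beta)^{1/2}\tilde q$. If $a_n^2\beta/2\to\gamma$, then
$$T_n(\hat q)=(1-\beta)^{1/2}T_n(\tilde q)-a_n^2\{1-(1-\beta)^{1/2}\}\to x_\alpha-\gamma\tag{3.4}$$
in probability. The coverage tends to $\Lambda(x_\alpha-\gamma)=(1-\alpha)^{\exp\gamma}$. Consistency is equivalent to $T_n(\hat q)\to x_\alpha$ for all $\alpha$, so passing to subsequences completes (ii). $\square$

Most subsampling theorems make no use of the form of the limit law. Part (i) does, as the following example shows. The covariance is of the kind studied by Mittal and Ylvisaker (1975).

**Example 3.1.** Define $a_n$ by $2n\bar\Phi(a_n)=1$. For independent standard normal $Z_0,\dots,Z_n$, put
$$G_n(j)=(1-a_n^{-2})^{1/2}Z_j+a_n^{-1}Z_0,\qquad1\le j\le n.$$
Let the data be $n$ independent copies of $G_n$, and use the sample mean and the maximum norm. Then the two expectations in (3.3) are equal. A normal tail calculation gives
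$$\mathrm{pr}\{T_n(\|G_n\|)\le x\mid Z_0\}\to\exp(-e^{-x-1/2}\cosh Z_0).\tag{3.5}$$
So $T_n(R_n)$ has a continuous limit law. Nevertheless, $\tilde J_{n,b}$ is consistent only if $b/n\to0$.

To see this, let $\chi$ be the indicator of the event in (3.5). It is an even function of $(Z_0,\dots,Z_n)$. Its Hermite expansion shows that the corresponding indicators for blocks $i$ and $j$ have covariance at least
$$\tfrac12\rho_{ij}^2\,\{E[\chi(Z_0^2-1)]\}^2.$$
The expectation has a nonzero limit, because the right side of (3.5) is strictly decreasing in $Z_0^2$. Also, $\rho_{ij}\ge1/2$ when $|i-j|\le\beta(n-b)/2$, which holds for a proportion at least $\beta/4$ of the pairs. The bounded variable $\tilde J_{n,b}(a_n+x/a_n)$ thus has variance at least a positive constant times $\beta$ for large $n$.

We next give conditions for Assumption B. The proof uses Lindeberg's method with a smooth maximum, in the manner of Chernozhukov et al. (2013). Constants do not depend on $n$, and $\|\cdot\|_{L^k}$ is the $L^k$ norm.

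**Proposition 3.1.** *For each $n$, let $(V_t)$ be a stationary centered sequence in $\mathbb R^p$, $p\le n^C$, with strong mixing coefficients $\alpha_n(\cdot)$ and long-run covariance matrix $\Sigma_n$. Suppose that, for some integer $M=M_n\ge1$ and every $k\ge2$,*
$$\alpha_n(M+s)\le C_ks^{-k}\quad(s\ge1),\qquad
\Big\|\sum_tv_tV_t(j)\Big\|_{L^k}\le C_k\Big(\sum_tv_t^2\Big)^{1/2}\tag{3.6}$$
*for all coordinates $j$ and all finitely supported weights $v$. Let $b_*\ge Mn^\delta$ for some $\delta>0$, and let $a_n=n^{o(1)}$. Then (3.3) holds for the sample mean and the maximum norm, with $G_n\sim N(0,\Sigma_n)$.*

**Remark 3.2.** By (3.6), $R_n=O_P(n^\varepsilon)$ for every $\varepsilon>0$, so Assumption A forces $a_n=n^{o(1)}$. Thus, if $\Sigma_n$ has unit diagonal, Assumption A implies Assumption B here, whatever the off-diagonal entries.

**Proof.** The two weight vectors $v,v'$ have unit length and entries bounded by $b_*^{-1/2}$. Both are constant on each of at most five intervals. Divide each interval alternately into long pieces of length $\ell=\lceil Mn^{\delta/2}\rceil$ and gaps of length $\ell'=M+\lceil n^{\delta/4}\rceil$, leaving a remainder shorter than $\ell+\ell'$. The sum of $v_t^2+v_t'^2$ over gaps and remainders is $O(n^{-\delta/4})$. By (3.6), deleting them changes the norms by $O_P(p^{1/k}n^{-\delta/8})$, which is $o_P(1/a_n)$ for large $k$.

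Let $\psi=n^\varepsilon$, and replace each maximum norm by
$$\psi^{-1}\log\sum_j(e^{\psi z_j}+e^{-\psi z_j}).$$
The error is at most $\psi^{-1}\log(2p)=o(1/a_n)$. The test function in (3.3) becomes a function $F$ on $\mathbb R^{2p}$. For $s\le3$, the absolute values of its partial derivatives of order $s$ sum to $O(\psi^s)$.

Let $Y_l\in\mathbb R^{2p}$ be the contribution of the $l$th long piece, and let $s_l^2$ be the sum of $v_t^2+v_t'^2$ over that piece. Then $\sum_l s_l^2\le2$ and $\max_l s_l=O(n^{-\delta/4})$. Replace the $Y_l$, one at a time, by independent centered Gaussian vectors $N_l$ with the same covariances. At step $l$, expand $F$ about $\sum_{i<l}Y_i+\sum_{i>l}N_i$. By the mixing covariance inequality, the first and second order terms agree up to a total of $O(np^2\psi^2\alpha_n(\ell')^{1/2})=o(1)$. The third order remainders total
$$O\Big(\psi^3p^{3/k}\sum_ls_l^3\Big)=O(\psi^3p^{3/k}n^{-\delta/4}).$$
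This tends to zero for small $\varepsilon$ and large $k$.

It remains to compare covariances. Divide an arbitrarily long unweighted sum into long pieces and gaps in the same way. After normalization, each coordinate of the gap part has $L^2$ norm $O((\ell'/\ell)^{1/2})$. Covariances between different long pieces contribute $O(\sum_{s\ge1}\alpha_n(s\ell')^{1/2})$. Hence, entrywise,
$$\ell^{-1}\mathrm{cov}(V_1+\dots+V_\ell)=\Sigma_n+O(n^{-\delta/8}).$$
The covariances of $\sum_l N_l$ and $(G_n,G_n^\rho)$ therefore differ entrywise by $O(n^{-\delta/8})$. Gaussian interpolation bounds the difference in $EF$ by $O(\psi^2n^{-\delta/8})$, which tends to zero for small $\varepsilon$. $\square$

## 4. Subsampling the standardized empirical process

In this example neither the estimator nor the norm depends on a tuning constant. The procedure of Politis et al. (1999, Remark 5.3) can therefore be examined as it stands.

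Let the $X_t$ be independent and uniform on $(0,1)$, with distribution function $F$. Let $F_n$ and $F_{n,i}$ be the empirical distribution functions of the sample and of the $i$th block. Put
$$\|z\|=\sup_{0<t<1}\frac{|z(t)|}{\{t(1-t)\}^{1/2}},\qquad
A_n=(2\log\log n)^{1/2},\qquad\tau_n=n^{1/2}A_n,$$
$$c_n=2\log\log n+\tfrac12\log\log\log n+\tfrac12\log(4/\pi).$$
Jaeschke (1979) and Eicker (1979) proved that $\tau_n\|F_n-F\|-c_n$ converges in distribution to $\Lambda$. The subsampling estimate of this law is the empirical distribution $\hat K_{n,b}$ of the values $\tau_b\|F_{n,i}-F_n\|-c_b$.

**Theorem 4.1.** *(i) Let $b\to\infty$ and $b/n\to0$. Then $\hat K_{n,b}$ converges weakly to $\Lambda$ in probability if and only if $b=o(n/\log\log n)$. If $(b/n)\log\log n\to\gamma\in[0,\infty]$, then*
$$\mathrm{pr}\{\tau_n\|F_n-F\|-c_n\le\hat K_{n,b}^{-1}(1-\alpha)\}\to(1-\alpha)^{\exp\gamma}.$$

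*(ii) If $\min(b,n-b)\ge n/\log n$, the corrected estimate $\tilde J_{n,b}$ is consistent.*

**Remark 4.1.** Take $b\sim n(\log\log n)^{-1/2}$. Then $b\to\infty$, $b/n\to0$ and $\tau_b/\tau_n\to0$, but the coverage in (i) tends to zero. By (ii), the corrected band has the right limiting coverage for this $b$, and also for $b=\lfloor n/2\rfloor$.

**Proof.** Assumption A holds with $a_n=c_n/A_n\sim A_n$. We verify Assumption B when $b_*\ge n/\log n$. Put $e_n=(\log n)^6/n$. Let $G_n$ be a Brownian bridge divided by its standard deviation and restricted to $[e_n,1-e_n]$.

By (3.1), the two processes in question are $\sum_kd_kU_k$ and $\sum_kd'_kU_k$. Here the $U_k$ are at most five independent uniform empirical processes, with sample sizes $m_k\le n$. The vectors $d,d'$ have unit length and inner product $\rho$, and $d_k^2,d_k'^2\le m_k/b_*$.

Consider first the tails of one such process $U$, with sample size $m$. With probability at least $1-\eta$, no observation lies below $\eta/m$. In that case $|U(t)|/t^{1/2}\le\eta^{1/2}$ for $t\le\eta/m$. The range from $\eta/m$ to $e_n$ is covered by $O(\log\log n)$ dyadic intervals. Since $U(t)/(1-t)$ is a martingale and $EU(t)^4\le3t^2+t/m$, Doob's inequality bounds the fourth moment of the standardized supremum on each interval by $C/\eta$. The upper tail is symmetric. So the supremum outside $[e_n,1-e_n]$ is $O_P((\log\log n)^{1/4})=o_P(a_n)$.

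By Komlós et al. (1975), the $U_k$ can be coupled with independent Brownian bridges $B_k$ so that
$$\sup_t|U_k(t)-B_k(t)|=O_P\big(m_k^{-1/2}\log(m_k+1)\big).$$
If $m_k\ge n/(\log n)^2$, the standardized error on $[e_n,1-e_n]$ is $O_P(1/\log n)=o_P(1/a_n)$. Applied to the whole sample, this and the tail bound show that $T_n(\|G_n\|)$ has limit law $\Lambda$.

If $m_k<n/(\log n)^2$, then $|d_k|,|d_k'|\le(\log n)^{-1/2}$. The standardized suprema of $U_k$ and $B_k$ on $[e_n,1-e_n]$ are $O_P(a_n)$, so these terms also contribute $o_P(1/a_n)$. This proves Assumption B, and (ii) follows.

For (i), we may treat two ranges of $b$ separately. If $b\ge n/\log n$, then $A_b/a_n\to1$ and $A_ba_n-c_b\to0$. Since
$$\tau_b\|F_{n,i}-F_n\|-c_b=(A_b/a_n)T_n(R_{n,i})+A_ba_n-c_b,$$
the assertions follow from (3.4).

If $b<n/\log n$, then $\tau_b\|F_n-F\|\to0$ in probability, so $F_n$ may be replaced by $F$ in $\hat K_{n,b}$. Statistics from disjoint blocks are then independent. The resulting distribution function has mean tending to $\Lambda$ and variance $O(b/n)$. $\square$

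## 5. Subsampling the spectral density

We return to the example that prompted the question. Let $(X_t)$ be real, stationary and centered, with all moments finite and with $\alpha_X(s)=O(s^{-k})$ for every $k$. Denote its autocovariances by $r(h)$, and assume that its spectral density $f$ is positive on $[0,\pi]$.

Let $w$ be an even Lipschitz function that vanishes outside $[-1,1]$, with $w(0)=1$, and put $\kappa=\int w^2$. For an interval of times $I$ and an integer bandwidth $M=M_n$, define
$$\hat f_I(\lambda)=\frac1{2\pi|I|}\sum_{s,t\in I}w\Big(\frac{s-t}M\Big)X_sX_t\cos((s-t)\lambda),$$
$$f_M(\lambda)=\frac1{2\pi}\sum_hw(h/M)r(h)\cos(h\lambda).$$
Write $\hat f_n$ for the full-sample estimate. For any nonempty set of frequencies $D_n\subset[0,\pi]$, take
$$R_n=\Big(\frac n{\kappa M}\Big)^{1/2}\sup_{D_n}\frac{|\hat f_n-f_M|}{|\hat f_n|},\qquad
R_{n,i}=\Big(\frac b{\kappa M}\Big)^{1/2}\sup_{D_n}\frac{|\hat f_{I_i}-\hat f_n|}{|\hat f_n|}.$$

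For $D_n=\{\pi j/M:0\le j\le M\}$, conditions for a Gumbel limit were given by Woodroofe and Van Ness (1967) for linear processes and by Liu and Wu (2010) for nonlinear ones. There $a_n^2=2\log M-\log(\pi\log M)$. Centering at $E\hat f_n=f_M+O(1/n)$, or dividing by $f$, makes no difference under the conditions below. We take the limit law as a hypothesis.

**Theorem 5.1.** *In the setting above, suppose that Assumption A holds with $\liminf a_n^2/\log n>0$, and that for some $\delta>0$,*
$$n^\delta\le M\le n^{-\delta}\min(b,n-b).$$
*Then both conclusions of Theorem 3.1 hold. If also $a_n(n/M)^{1/2}\sup|f_M-f|\to0$, the bands have the same limiting coverage for $f$ as for $f_M$.*

**Remark 5.1.** On the grid above, the uncorrected band has the right limiting coverage exactly when $b=o(n/\log M)$. The corrected band has it throughout $Mn^\delta\le b\le n-Mn^\delta$. The theorem uses the same bandwidth in the blocks as in the full sample, and does not cover a bandwidth that changes with $b$. It also makes no claim about which admissible $b$ is most accurate.

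**Proof.** We first record a moment bound. A joint cumulant of the $X_t$ is $O(\alpha_X(s)^{1/2})$, where $s$ is the largest gap between its ordered time indices. Hence the cumulants of each order are absolutely summable. It follows that, for even $k$,
$$\Big\|\sum_{s,t}q_{st}(X_sX_t-EX_sX_t)\Big\|_{L^k}\le C_k\Big(\sum_{s,t}q_{st}^2\Big)^{1/2}.\tag{5.1}$$

Indeed, expand the $k$th moment as a sum over partitions of the $2k$ time indices into cumulants. Because of the centering, only partitions in which every class meets at least two of the $k$ factors contribute. Fix the time differences within each class. One free index per class remains, and it occurs in at least two factors $q_{st}$. Applying the Cauchy–Schwarz inequality to these indices in turn bounds the sum of products by $(\sum q_{st}^2)^{k/2}$. Summing the cumulants over the differences gives (5.1).

Now define
$$V_t(\lambda)=\frac1{2\pi f(\lambda)(\kappa M)^{1/2}}\sum_hw(h/M)\{X_tX_{t-|h|}-r(h)\}\cos(h\lambda).$$
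This is a function of $X_{t-M},\dots,X_t$, so (3.6) follows from the mixing assumption and (5.1).

The difference between $\sum_{t\in I}V_t$ and $|I|(\hat f_I-f_M)/\{f(\kappa M)^{1/2}\}$ involves only the $O(M^2)$ products that cross the left endpoint of $I$. By (5.1) and $\sum_h|hr(h)|<\infty$, it is $O(M^{1/2})$ in every $L^k$. Its contribution to the processes in $R_n$ and $\tilde R_{n,i}$ is therefore $O(n^{-\delta/2})$ in every $L^k$.

After multiplication by the Lipschitz function $f$, all these processes are trigonometric polynomials of degree at most $M$. By Bernstein's inequality, taking suprema over $\lambda$ costs only a factor $O(M^{1/k})$ in the moment bounds. The same inequality shows that replacing $D_n$ by an $n^{-2}$-net of $O(n^2)$ of its points causes an error $O_P(n^{-1/2})$. Since $f_M-f=O(1/M)$, we also have $\hat f_n/f=1+O_P(n^{-\delta/4})$ uniformly. As in Remark 3.2, $a_n=n^{o(1)}$, so all these errors change the roots by $o_P(1/a_n)$. Proposition 3.1 now gives (3.3) for the Gaussian vector $G_n^0$ with the long-run covariance of $V_t$ on the net.

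It remains to standardize $G_n^0$. Put $\Gamma(m)=\sum_ur(u)r(u+m)$, so that $\sum_m\Gamma(m)\cos(m\lambda)=\{2\pi f(\lambda)\}^2$. The long-run covariance of $X_tX_{t-|h|}$ and $X_tX_{t-|j|}$ is
$$\Gamma(h-j)+\Gamma(h+j)+K(h,j),$$
where the fourth cumulant term satisfies $\sum_{h,j}|K(h,j)|<\infty$. Since $w$ is Lipschitz and $\sum_m|m\Gamma(m)|<\infty$,
$$\mathrm{var}\,G_n^0(\lambda)=\frac2{\kappa M}\sum_hw(h/M)^2\cos^2(h\lambda)+O(1/M)=1+O\Big(\frac1{M\sin\lambda}\Big).$$
The last step is summation by parts.

By (5.1), $G_n^0$ has bounded variances and increments with standard deviation $O(M|\lambda-\mu|)$. Consider the frequencies within $M^{\eta-1}$ of $0$ or $\pi$. Dudley's entropy bound and Gaussian concentration show that the supremum of $|G_n^0|$ over them is at most $C(\eta\log M)^{1/2}+O_P(1)$. For small $\eta>0$, this is below $a_n/2$ with probability tending to one, so these frequencies may be deleted.

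On the remaining frequencies the variance is $1+O(M^{-\eta})$. Dividing by the standard deviation thus changes the maximum by $o_P(1/a_n)$. Both operations are linear, so they preserve the correlation $\rho$ between the two copies. Assumption B follows, and Theorem 3.1 applies. Under the bias condition, replacing $f_M$ by $f$ changes $R_n$ by $o_P(1/a_n)$, which proves the last assertion. $\square$
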